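# Which inverse problems can share a prior? Oracle posterior concentration in indirect Gaussian sequence space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider indirect Gaussian sequence space models with singular values of order $j^{-a}\exp(-cj^\gamma)$. We determine the families of operators for which one prior, chosen independently of the noise level, has a posterior risk of the best adaptive oracle order at every parameter. Each single operator has such a prior, however ill-posed it is. Two operators with different exponents $\gamma,\gamma'$ have one in common if and only if $\gamma+\gamma'\le1$. If this condition fails, every prior loses a power of the logarithm of the noise level at a generic parameter. Operators with a common exponent $\gamma>1$ share a prior if and only if their constants $c$ are bounded. In particular, no prior is optimal for the backward heat equation at all observation times.

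*Keywords:* Bayesian nonparametrics, oracle optimality, adaptation, severely ill-posed problems, total positivity.

## 1 Introduction

A prior is meant to describe an unknown object, whatever the device used to measure it and however precise that device is. The priors known to give oracle rates in statistical inverse problems are, in contrast, tuned to the experiment. This paper determines how much of that tuning is necessary.

We observe an indirect Gaussian sequence space model
$$Y_j=\lambda_j\theta_j+\sqrt\varepsilon\,\xi_j,\qquad j\in\mathbb N,$$
where $\theta\in\ell_2$, $0<\varepsilon<1$, and the $\xi_j$ are independent standard normal variables. Put $\Lambda_j:=\lambda_j^{-2}$ and $\mathfrak b_m=\mathfrak b_m(\theta):=\sum_{j>m}\theta_j^2$.

**Assumption A.1.** *The $\lambda_j$ are positive and non-increasing, $\Lambda_1=1$, and $\Lambda_j\asymp j^{2a}\exp(2cj^\gamma)$ for some $a\ge0$, $c>0$ and $\gamma\ge0$.*

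We call $\gamma$ the *exponent* of the operator $\lambda$. Direct and mildly ill-posed problems have exponent zero.

A prior $\Pi$ on $\ell_2$ is assessed by its posterior risk
$$\mathcal R_\varepsilon(\theta):=\mathbb E_\theta\int\|\vartheta-\theta\|^2\,\Pi(d\vartheta\,|\,Y),$$
which Agapiou and Mathé [2014] call the squared posterior contraction. It bounds the risk of the Bayes estimator and, by Markov's inequality, the posterior concentration rate. We compare it with
$$\Psi_\varepsilon(\theta):=\min_{m\ge1}\{\mathfrak b_m+\varepsilon V_m\},\qquad V_m:=\sum_{j\le m}\Lambda_j+\Lambda_m\log\Lambda_m .$$
For $\gamma\le1/2$ this has the order of the risk of the best projection estimator. For $\gamma>1/2$ the second term of $V_m$ is the price of adaptation, which no estimator can avoid. We say that $\Pi$ is **optimal for $\lambda$** if there is a constant $K$, possibly depending on $\lambda$, such that $\mathcal R_\varepsilon(\theta)\le K\Psi_\varepsilon(\theta)$ for all $\theta\in\ell_2$ and $0<\varepsilon<1$.

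Our starting point is Johannes, Simoni and Schenk [2016]. They obtain oracle posterior concentration without logarithmic loss in the mildly ill-posed case, under conditions on the parameter. Their sieve prior depends on both $\varepsilon$ and $\lambda$. Belitser [2017] obtains the oracle rate uniformly over $\ell_2$, also in the mildly ill-posed case, with an empirical Bayes posterior.

Priors free of $\varepsilon$ have mostly been studied over smoothness classes. Knapik et al. [2016] and Agapiou and Castillo [2024] obtain minimax rates up to logarithmic factors. Severely ill-posed operators are treated by Knapik et al. [2013], Ray [2013] and Agapiou et al. [2014]. Gao and Zhou [2016] ask whether logarithmic losses are intrinsic to Bayesian adaptation, and show that they are not for direct problems over Sobolev and Besov balls. On the frequentist side, Golubev [2010] proves oracle inequalities that cover severely ill-posed operators. We know of no earlier Bayesian counterpart of these inequalities, nor of an earlier characterisation of the operators that can share a prior.

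Our main result, Theorem 4.4, is such a characterisation:

> A family of operators has a common optimal prior if and only if any two distinct exponents in it satisfy $\gamma+\gamma'\le1$ and, if an exponent exceeds one, the constants $c$ are bounded.

The necessity holds for all probability measures on $\ell_2$. It comes from a conflict over the prior mass of signals at coordinate $J$.

- Under exponent $\gamma$, the data lose sight of the signal over a stretch of about $J^{1-\gamma}$ coordinates. Beyond that stretch the posterior only extrapolates. Optimality forces the prior to damp the signal on each stretch, so the mass is at most roughly $\exp(-J^\gamma)$.
- Under exponent $\gamma'$, the posterior must detect a signal whose squared size is of order $J^{\gamma'\vee(1-\gamma')}$ in noise units. So the mass is at least roughly $\exp(-J^{\gamma'\vee(1-\gamma')})$.

The priors are introduced in Section 2 and their oracle inequalities are given in Section 3. Section 4 contains the impossibility results and the characterisation. All proofs are in the appendix.

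## 2 Bayesian perspective

Our priors are conditionally Gaussian. Given random variances $s=(s_j)_{j\ge1}$, the $\vartheta_j\sim\mathcal N(0,s_j)$ are independent. Let $U_k,U_k',U_k''$, $k\ge1$, be independent and uniform on $(0,1)$.

**The chain prior $\Pi_\rho$, $1/2\le\rho\le1$.** Let $m_k:=\lfloor k^{1/\rho}\rfloor$ for $k\ge0$. Block $k$ consists of the *anchor* $m_k$ and the $n_k:=m_k-m_{k-1}-1$ *interior* coordinates $m_{k-1}<j<m_k$. With $S_0:=1$, put
$$Z_k:=\tfrac14U_k^4(U_k')^{-1/11},\qquad S_k:=S_{k-1}Z_k,\qquad G_k:=(U_k'')^{\exp(n_k)} .$$
The anchor has variance $S_k$, and the interior coordinates have variance $S_kG_k$.

**The product prior $\Pi_{\gamma,\bar c}$, $\gamma>1$, $\bar c>0$.** Here
$$s_j:=U_j^{1/\alpha_j}(U_j')^{-1/11},\qquad\alpha_j:=\tfrac14\exp(-9\bar cj^\gamma).$$

In both cases $\sum_jEs_j<\infty$, so the prior lives on $\ell_2$. Variances formed as cumulative products appear in Bhattacharya and Dunson [2011], and mixing laws with a small shape parameter in Griffin and Brown [2010].

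**Posterior distribution.** Write
$$X_j:=Y_j/\lambda_j,\qquad v_j:=\varepsilon\Lambda_j,\qquad w_j:=s_j/(s_j+v_j).$$
Given $(s,Y)$, the $\vartheta_j\sim\mathcal N(w_jX_j,w_jv_j)$ are independent. The posterior density of $s$ with respect to its prior is proportional to $\prod_j\ell_j$, where
$$\ell_j:=(1+s_j/v_j)^{-1/2}\exp\{w_jX_j^2/(2v_j)\}.$$

We write $P,E$ for the Bayesian model. We write $\mathbb P,\mathbb E$, without subscript, when $Y$ is drawn under the true $\theta$ and $s$ is then drawn from the posterior. Put
$$h_j:=X_j^2/(s_j+v_j),\qquad t_j:=w_j(1+\xi_j^2).$$
The error $w_jX_j-\theta_j$ equals both $\sqrt{v_j}\xi_j-(1-w_j)X_j$ and $w_j\sqrt{v_j}\xi_j-(1-w_j)\theta_j$. Using the first form for $j\le m$ and the second for $j>m$ gives
$$\mathcal R_\varepsilon(\theta)\le\sum_{j\le m}v_j(3+2\,\mathbb Eh_j)+2\mathfrak b_m+2\sum_{j>m}v_j\,\mathbb Et_j. \tag{1}$$

## 3 Posterior consistency

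### 3.1 The oracle rate

Under Assumption A.1 we have $\sum_{j\le m}\Lambda_j\asymp m^{(1-\gamma)_+}\Lambda_m$, and hence
$$V_m\asymp m^{\gamma\vee(1-\gamma)}\Lambda_m. \tag{2}$$
The next statement justifies the benchmark $\Psi_\varepsilon$. The phenomenon is known from Tsybakov [2000], and the argument is the constrained risk inequality of Brown and Low [1996].

**Proposition 3.1.** *Fix $\varepsilon$ and $\lambda$. Suppose that an estimator satisfies $\mathbb E_\theta\|\widehat\theta-\theta\|^2\le K\inf_m\{\mathfrak b_m+\varepsilon W_m\}$ for all $\theta\in\ell_2$, where $W_1=1$. Then $V_m\le C(K)W_m$ for all $m$.*

### 3.2 Non-asymptotic bounds

**Assumption A.2.** *The sequence $(v_j)$ is non-decreasing, and there is an $L\ge1$ such that $u_k:=v_{m_k}$ satisfies $u_{k+1}\le Lu_k$ for all $k\ge1$.*

The following two lemmas concern the chain prior under Assumption A.2. The chain may start from any $S_0>0$ and may be stopped after finitely many blocks. The constants depend only on $\rho$ and $L$.

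**Lemma 3.2.** *For $1\le l\le k$ and $W=\{m_{l-1}+1,\dots,m_k\}$, almost surely*
$$E\Big[\sum_{j\in W}h_j\,\Big|\,Y\Big]\le C\{k+|W|+\log_+(u_1/S_0)\}.$$

**Lemma 3.3.** *For all $k\ge1$ and $\theta\in\ell_2$,*
$$\sum_{j>m_k}v_j\,\mathbb Et_j\le C(\mathfrak b_{m_k}+u_k).$$

### 3.3 Oracle and minimax concentration rates

**Theorem 3.4 (Oracle rate of the chain prior).** *If $\Lambda_1=1$ and Assumption A.2 holds, then under $\Pi_\rho$, for all $\theta\in\ell_2$ and $0<\varepsilon<1$,*
$$\mathcal R_\varepsilon(\theta)\le K(\rho,L)\min_{m\ge1}\Big\{\mathfrak b_m+\varepsilon\sum_{j\le m}\Lambda_j+\varepsilon m^\rho\Lambda_m\Big\}.$$
*In particular, $\Pi_\rho$ is optimal for every operator satisfying Assumption A.1 with exponent in $[0,1-\rho]\cup\{\rho\}$.*

**Theorem 3.5 (Oracle rate of the product prior).** *For $\gamma>1$, the prior $\Pi_{\gamma,\bar c}$ is optimal for every operator satisfying Assumption A.1 with exponent $\gamma$ and $c\le\bar c$.*

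On an ellipsoid $\{\sum_j\theta_j^2/\mathfrak a_j\le r\}$ with $\mathfrak a$ non-increasing we have $\mathfrak b_m\le r\mathfrak a_m$. An optimal prior therefore attains the usual minimax rates adaptively:

- **[P-P]** $\varepsilon^{2p/(2p+2a+1)}$ for $\mathfrak a_j\asymp j^{-2p}$ and $\gamma=0$;
- **[E-P]** $\varepsilon|\log\varepsilon|^{(2a+1)/(2p)}$ for $\mathfrak a_j\asymp\exp(-j^{2p})$ and $\gamma=0$;
- **[P-E]** $|\log\varepsilon|^{-2p/\gamma}$ for $\mathfrak a_j\asymp j^{-2p}$ and $\gamma>0$.

## 4 Adaptive Bayesian approach

In this section all operators satisfy Assumption A.1, and $\Pi$ is an arbitrary Borel probability measure on $\ell_2$. We first derive two consequences of near optimality on a small ball.

**Assumption A.3.** *There are $\eta\ge0$, $K\ge3$, $\delta>0$ and a finitely supported $\theta^*$ such that*
$$\mathcal R_\varepsilon(\theta)\le K|\log\varepsilon|^\eta\,\Psi_\varepsilon(\theta)\quad\text{whenever }\|\theta-\theta^*\|\le\delta\text{ and }\varepsilon\le1/K.$$

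Fix $\sigma>0$ and let $e_j$ be the unit vectors. Denote by $\mathcal U_J$ the closed ball with centre $\theta^*+J^{-\sigma}e_{J+1}$ and radius $J^{-\sigma}/2$.

**Proposition 4.1 (Upper bound on the prior mass).** *Let Assumption A.3 hold for an operator with exponent $\gamma>0$, and let $\gamma\eta\le\sigma<\gamma$.*

*(i) For each $\kappa<\gamma-\sigma$, we have $-\log\Pi(\mathcal U_J)\ge J^\kappa$ for all large $J$.*

*(ii) If $\gamma>1$, then $-\log\Pi(\mathcal U_J)\ge cJ^\gamma/2$ for all large $J$.*

**Proposition 4.2 (Lower bound on the prior mass).** *Let Assumption A.3 hold for an operator with exponent smaller than $\beta$, and let $\beta\eta\le\sigma$. Then, as $J\to\infty$,*
$$-\log\Pi(\mathcal U_J)\le64KJ^{\beta\eta}\,V_{J+1}/\Lambda_{J+1}+O(J^{4\sigma}).$$

Applying these bounds to two different operators gives the following results.

**Theorem 4.3 (Unavoidable logarithmic loss).** *Let two operators have exponents $\gamma>\gamma'$ with $\gamma+\gamma'>1$, and put*
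$$\eta:=\frac{\gamma-[\gamma'\vee(1-\gamma')]}{6\gamma}>0 .$$
*For every prior $\Pi$, and for every $\theta$ outside a meagre subset of $\ell_2$, at least one of the two operators satisfies*
$$\limsup_{\varepsilon\to0}\frac{\mathcal R_\varepsilon(\theta)}{|\log\varepsilon|^\eta\,\Psi_\varepsilon(\theta)}=\infty .$$

**Theorem 4.4 (Families with a common prior).** *For a non-empty family $\mathcal F$ of operators, the following are equivalent.*

*(i) Some prior is optimal for every $\lambda\in\mathcal F$.*

*(ii) Some prior satisfies $\mathcal R_\varepsilon(\theta)=O(\Psi_\varepsilon(\theta))$ as $\varepsilon\to0$, for each fixed $\lambda\in\mathcal F$ and $\theta\in\ell_2$.*

*(iii) Any two distinct exponents occurring in $\mathcal F$ satisfy $\gamma+\gamma'\le1$. If an exponent exceeds one, the constants $c$ are bounded over $\mathcal F$.*

*When these hold, one of the priors of Section 2 satisfies (i).*

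**Illustration.**

- The prior $\Pi_1$ serves all direct, mildly ill-posed and exponentially ill-posed problems ($\gamma\in\{0,1\}$). No prior serves both $\gamma=1$ and any $\gamma'\in(0,1)$.
- Periodic deconvolution with symmetric stable kernels of indices $0.3$ and $0.7$ admits a common optimal prior. With indices $0.4$ and $0.7$ it does not.
- The backward heat equation at time $T$ has $\lambda_j\propto\exp(-\pi^2Tj^2)$. One prior serves all $T\le T_0$, but none serves all $T>0$. Nor does any prior serve both one such time and the direct problem.

For exponents up to one, the obstruction disappears if the prior may use the noise level. In this range a prior can therefore ignore either the noise level or the operator, but not both.

**Theorem 4.5 (Priors depending on the noise level only).** *There are priors $\Pi^\varepsilon$, $0<\varepsilon<1$, not depending on the operator, such that for every operator with exponent $\gamma\le1$,*
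$$\mathcal R_\varepsilon(\theta)\le K(\lambda)\Psi_\varepsilon(\theta)\qquad\text{for all }\theta\in\ell_2,\ 0<\varepsilon<1 .$$

**Remark.** The impossibility results concern $\mathcal R_\varepsilon$, which includes the posterior spread. We do not assert them for the posterior mean alone or for concentration in probability. The value of $\eta$ has not been optimised.

## Appendix A: Proofs of Section 3

Throughout the appendix, $C$ and $c_0$ are positive constants that may change from line to line. For fixed $\varepsilon$ and $\lambda$, the laws of $Y$ under different parameters are equivalent. The Cauchy–Schwarz inequality gives, for every statistic $\phi$,
$$(\mathbb E_\theta\phi)^2\le\exp\Big\{\sum_j(\theta_j-\theta_j')^2/v_j\Big\}\,\mathbb E_{\theta'}\phi^2. \tag{3}$$
The sum may be restricted to the coordinates on which $\phi$ depends.

**Proof of Proposition 3.1.** On the span of $e_1,\dots,e_m$ the minimax risk is $\varepsilon\sum_{j\le m}\Lambda_j$. Hence $\sum_{j\le m}\Lambda_j\le KW_m$, which suffices if $\Lambda_m^{1/2}\log\Lambda_m<8K$.

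Otherwise take $\theta=xe_m$ with $x^2=\frac12\varepsilon\Lambda_m\log\Lambda_m$. The risk at zero is at most $K\varepsilon$, so (3) gives $(\mathbb E_\theta\widehat\theta_m)^2\le K\varepsilon\Lambda_m^{1/2}\le x^2/4$. The squared bias is then at least $x^2/4$, and therefore $x^2/4\le K\varepsilon W_m$. ∎

We record some properties of the chain. The density $f$ of $\log Z_k$ is log-concave, and $\log f$ has the two slopes $1/4$ and $-11$. Its distribution function $F$ therefore satisfies
$$f\le F/4,\qquad F(z+x)\le F(z)e^{x_+/4}. \tag{4}$$
We also have $\|Z_k\|_{L^{10}}\le1/4$. The density of $G_k$ is at most $e^{-n_k}/g$ on $(0,1)$, so
$$EG_k\le e^{-n_k},\qquad\|1+n_kG_k\|_{L^{10}}\le5,\qquad E(1\wedge xG_k)\le e^{-n_k}(1+\log_+x). \tag{5}$$
Finally, $P(G_k\ge1/2)\ge e^{-n_k}/2$ and $n_k+1\asymp k^{1/\rho-1}$. In particular $\sum_{k:n_k\ge1}e^{-n_k/2}<\infty$, the sum being empty for $\rho=1$.

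We use the four functions theorem of Ahlswede and Daykin [1978], in the form of Karlin and Rinott [1980, Theorem 2.1]: *if non-negative measurable functions on $\mathbb R^d$ satisfy $f_1(x)f_2(x')\le f_3(x\vee x')f_4(x\wedge x')$ for all $x,x'$, then $\int f_1\int f_2\le\int f_3\int f_4$.*

**Insertion lemma.** *Consider finitely many coordinates, divided into groups with a common variance. Let the vector $x$ of logarithms of the group variances have a prior density $\pi$ with*
$$\pi(x)\pi(x')\le\pi(x\vee x')\pi(x\wedge x').$$
*Let $W$ be a union of groups, let $x\mapsto x^+$ be the translation that doubles the variances in $W$, and suppose $\pi(x)\le2^{12}\pi(x^+)$. Let $\mathcal D$ be a decreasing set. Let $\mathcal G\subset\mathcal D$ be a set on which $s_j\ge v_j$ for all $j\in W$ and $\sum_js_j/v_j\le D$. Then, for all data,*
$$E\Big[\sum_{j\in W}h_j\,\Big|\,Y\Big]\le C\Big\{1+D+\log\frac{P(\mathcal D)}{P(\mathcal G)}\Big\}.$$

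*Proof.* The likelihood is proportional to $\ell(x):=\prod_j(1+s_j/v_j)^{-1/2}e^{-h_j/2}$. Put $H(x):=\sum_{j\in W}h_j$.

Take any $x$ and any $x'\in\mathcal G$, with variances $s$ and $s'$, and let $\tilde s$ be the variances of $(x\vee x')^+$. The ratio $(\tilde s_j+v_j)/(s_j+v_j)$ lies in $[1,\,1+s_j'/v_j]$ for $j\notin W$. For $j\in W$ it lies in $[3/2,\,2(1+s_j'/v_j)]$, because $\tilde s_j\ge2(s_j\vee v_j)$. Since $|W|\le D$, it follows that
$$\ell(x)e^{H(x)/6}\le e^D\ell((x\vee x')^+).$$

Apply the four functions theorem to
$$f_1=\pi\ell e^{H/6},\quad f_2=\pi1_{\mathcal G},\quad f_3(x)=e^D\pi(x)\ell(x^+),\quad f_4=\pi1_{\mathcal D}.$$
As $\int f_3\le2^{12}e^D\int\pi\ell$, we obtain $E[e^{H/6}|Y]\le2^{12}e^DP(\mathcal D)/P(\mathcal G)$. Jensen's inequality completes the proof. ∎

**Proof of Lemma 3.2.** By martingale convergence, it suffices to condition on the data in the first $k'\ge k$ blocks and to obtain a bound independent of $k'$.

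The joint density of the variables $\log S_i$ and, for $n_i\ge1$, $\log(S_iG_i)$ is a product of a function of $\log S_1$ and of log-concave functions of differences of two variables. It therefore satisfies the lattice condition of the insertion lemma. Doubling the variances in $W$ only doubles $Z_l$ and halves $Z_{k+1}$, so $\pi(x)\le2^{12}\pi(x^+)$.

Let $\mathcal D:=\{S_1\le4u_1\}$. Let $\mathcal G_0$ be the event that $2u_i\le S_i\le4u_i$ for all $i\le k$, and that $G_i\ge1/2$ whenever $l\le i\le k$ and $n_i\ge1$. On $\mathcal G_0$ we have $s_j\ge v_j$ for $j\in W$.

The form of $f$ gives
$$P(2u_1\le S_1\le4u_1)\ge c_0(1\vee u_1/S_0)^{-11}P(\mathcal D).$$
By Assumption A.2, each further condition on an $S_i$ has conditional probability at least $c_0$. Hence
$$\log\{P(\mathcal D)/P(\mathcal G_0)\}\le C\{k+|W|+\log_+(u_1/S_0)\}.$$

Given $\mathcal G_0$, the expected contribution of block $i$ to $\sum_js_j/v_j$ is at most

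- $8L$ for $i<l$,
- $4L(1+n_i)$ for $l\le i\le k$,
- $8\cdot4^{k-i}$ for $i>k$.

By Markov's inequality, $\mathcal G:=\mathcal G_0\cap\{\sum_js_j/v_j\le C(k+|W|)\}$ has probability at least $P(\mathcal G_0)/2$. The insertion lemma now gives the claim. ∎

**Proof of Lemma 3.3.** Put $T_k:=\sum_{j>m_k}\theta_j^2/v_j$. We first prove that, for every $k$,
$$\mathbb E\sum_{j>m_k}t_j\le C(1+T_k), \tag{6}$$
$$\mathbb E\sum_{j>m_{k+21}}s_j(1+\xi_j^2)\le Ce^{T_k}u_k. \tag{7}$$
For a stopped chain, all sums and products run over the existing blocks. Write $y_i:=S_{k+i}/u_k$ and $y:=y_1$.

*Step 1: a bound that is uniform in the past.* Condition on the variances of the first $k$ blocks, and put $z:=\log(u_k/S_k)$. The conditional prior probability of $\{y\le1\}$ is $F(z)$.

For $j>m_k$ we have $\ell_j\ge\exp\{-s_j/(2u_k)\}$. Jensen's inequality on $\{y\le1\}$ then shows that the conditional prior mean of $\prod_{j>m_k}\ell_j$ is at least $c_0F(z)$. By (4), the conditional law of $y$ is at most $F(z)(1\vee y)^{1/4}\,dy/y$.

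Let $P'$ be the prior law of $(Z_{k+i})_{i\ge2}$ and $(G_{k+i})_{i\ge1}$, and define the measure
$$d\nu:=\prod_{i=1}^{21}(1+y_i)^{-1/2}\,(1\vee y)^{1/4}\,\frac{dy}y\,dP' .$$
At the anchors $j=m_{k+i}$, $i\le21$, Assumption A.2 gives $\ell_j\le C(1+y_i)^{-1/2}e^{X_j^2/(2v_j)}$. Let $\chi$ be the sum of $X_j^2/v_j$ over these anchors. Let $\ell'$ be the product of the remaining $\ell_j$ with $j>m_k$. Every event $\mathcal A$ determined by $(y_i,G_{k+i})_{i\ge1}$ then satisfies
$$P(\mathcal A\,|\,Y)\le\phi:=1\wedge Ce^{\chi/2}\int_{\mathcal A}\ell'\,d\nu .$$
We could remove the conditioning on the first $k$ blocks because $\phi$ does not depend on them.

Under $\theta=0$, the variable $\chi$ is independent of $\ell'$, we have $\mathbb E_0e^{\chi/4}\le2^{21/2}$, and $\mathbb E_0\ell'=1$. Thus $\mathbb E_0\phi^2\le\mathbb E_0\phi^{1/2}\le C\nu(\mathcal A)^{1/2}$. By (3),
$$\mathbb P(\mathcal A)\le Ce^{T_k/2}\nu(\mathcal A)^{1/4}. \tag{8}$$

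*Step 2: proof of (6).* Put
$$A:=\sum_{i\ge1}2^iy_i,\qquad N:=\sum_{i\ge1}n_{k+i}(1\wedge y_iG_{k+i}).$$
For fixed $y$, their $P'$-means are at most $4y$ and $y$ respectively. We have $y_i\le A$, and $e^{nx/2}\le1+e^{n/2}x$ for $x\in[0,1]$. With (5), this gives
$$E[e^{N/2}\,|\,(y_i)_i]\le\prod_{i:n_{k+i}\ge1}\{1+e^{-n_{k+i}/2}(1+\log_+A)\}\le e^{C_1(1+\log_+A)}$$
for some $C_1\ge1$.

Let $x\ge2$, and distinguish whether or not $A>e^{x/(8C_1)}$. Markov's inequality yields
$$P'(N+\log_+A>x)\le(1\wedge4ye^{-x/(8C_1)})+(y\wedge Ce^{-x/8}).$$
Since $d\nu\le(1\vee y)^{-1/4}y^{-1}dy\,dP'$, integration gives $\nu(N+\log_+A>x)\le Ce^{-c_0x}$. By (8),
$$\mathbb E(N+\log_+A)\le C(1+T_k). \tag{9}$$

It remains to account for the noise. Define
$$\zeta_i:=\xi_{m_{k+i}}^2+\Big(\sum\nolimits'\xi_j^2-2n_{k+i}\Big)_+,$$
where $\sum'$ runs over the interior of block $k+i$. The $\zeta_i$ are independent and $\mathbb Ee^{\zeta_i/4}\le2\sqrt2<e^{5/4}$. The maximal inequality for non-negative supermartingales shows that $\zeta^*:=\sup_{r\ge0}\sum_{i\le r}(\zeta_i-5)$ has mean at most $4$.

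The sequence $p_i:=1\wedge2^{-i}A$ is non-increasing and bounds $w_j$ on block $k+i$. On the interior of that block, $w_j\le1\wedge y_iG_{k+i}\le p_i$. Summation by parts gives
$$\sum_{j>m_k}t_j\le3N+\sum_ip_i(1+\zeta_i)\le3N+6\sum_ip_i+\zeta^* .$$
Since $\sum_ip_i\le C(1+\log_+A)$, inequality (6) follows from (9).

*Step 3: proof of (7).* Let $B:=\sum_{i>21}2^{i-21}y_i(1+n_{k+i}G_{k+i})$. By Minkowski's inequality, its conditional tenth moment under the prior, given $y_1,\dots,y_{21}$, is at most $(5y_{21})^{10}$.

For $y\le1$ we use that the $P'$-mean of $y_{21}^{10}$ is at most $y^{10}$. For $y>1$ we use
$$y_{21}^{10}\prod_{i=2}^{21}(1+y_i)^{-1/2}\le\prod_{i=2}^{21}(y_{21}/y_i)^{1/2}=\prod_{i=3}^{21}Z_{k+i}^{(i-2)/2},$$
whose $P'$-mean is at most one. Hence
$$\int B^{10}d\nu\le C\int_0^1y^9\,dy+C\int_1^\infty y^{-5/4}\,dy\le C .$$

By (8), $\mathbb P(B>x)\le Ce^{T_k/2}x^{-5/2}$, so $\mathbb EB^2\le Ce^{T_k/2}$. The sum in (7) is at most
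$$u_kB\sum_{i>21}2^{21-i}(1+\xi_{m_{k+i}}^2+\bar\xi_i^2),$$
where $\bar\xi_i^2$ is the average of $\xi_j^2$ over the interior of block $k+i$, or zero if that is empty. The last series has a bounded second moment. The Cauchy–Schwarz inequality now gives (7).

*Step 4: conclusion.* Put $\Phi:=\mathfrak b_{m_k}+u_k$. Let $k^*$ be the first index $l\ge k$ with $u_l\ge\Phi$, and $k^*:=\infty$ if there is none. Set $d_k:=u_k$ and $d_l:=u_l-u_{l-1}$ for $l>k$.

If $j$ is in block $i+1$ with $i\ge k$, then $\sum_{l=k}^id_l\le v_j\le L\sum_{l=k}^id_l$. By (6), the blocks $k+1,\dots,k^*+21$ therefore contribute at most
$$C\sum_{k\le l<k^*+21}d_l(1+T_l)\le C(L^{21}\Phi+\mathfrak b_{m_k})$$
to $\sum_jv_j\mathbb Et_j$.

If $k^*<\infty$, then $T_{k^*}\le1$ and $u_{k^*}\le L\Phi$. Since $v_jw_j\le s_j$, inequality (7) at $k^*$ bounds the contribution of the remaining blocks by $C\Phi$. ∎

**Proof of Theorem 3.4.** Here $u_1=\varepsilon<S_0$. With $u_0:=0$, summation by parts and Lemma 3.2 give
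$$\sum_{j\le m_k}v_j\mathbb Eh_j\le C\sum_{l\le k}(u_l-u_{l-1})(k+m_k-m_{l-1})\le C\Big(ku_k+\sum_{j\le m_k}v_j\Big).$$
Insert this and Lemma 3.3 into (1), with $m_k$ in place of $m$.

Now let $m$ be any index in block $k$. Then $\mathfrak b_{m_k}\le\mathfrak b_m$, $k\le2m^\rho$ and $u_k\le Lv_m$. Consecutive blocks have comparable lengths, so also $\sum_{j\le m_k}v_j\le C\sum_{j\le m}v_j$. This proves the inequality.

If Assumption A.1 holds with $\gamma\le\rho$, then $m_{k+1}^\gamma-m_k^\gamma\le m_{k+1}^\rho-m_k^\rho\le2$, so Assumption A.2 holds. If moreover $\gamma=\rho$ or $\gamma\le1-\rho$, then $m^\rho\Lambda_m\le CV_m$ by (2). ∎

**Proof of Theorem 3.5.** The posterior factorises over the coordinates. The density of $\log s_j$ is
$$\frac{11\alpha_j}{11+\alpha_j}\exp\{\min(\alpha_jx,-11x)\}.$$

Apply the insertion lemma to coordinate $j$, with $\mathcal G=\{v_j\le s_j\le2v_j\}$ and $\mathcal D=\{s_j\le2v_j\}$. Here $P(\mathcal G)/P(\mathcal D)\ge c_0\alpha_j(1\vee v_j)^{-11}$. Thus $\mathbb Eh_j\le Cj^\gamma$, and the first sum in (1) is at most $C\varepsilon V_m$.

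For the last sum in (1), note that (4) holds for $\log s_j$ with $\alpha_j$ in place of $1/4$. The prior mean of $\ell_j$ is at least $P(s_j\le v_j)/\sqrt2$. With $y=s_j/v_j$ we obtain
$$E[w_j|Y]\le\sqrt2\,\alpha_je^{X_j^2/(2v_j)}\int_0^\infty\frac{(1\vee y)^{1/4}}{(1+y)^{3/2}}\,dy\le C\alpha_je^{X_j^2/(2v_j)} .$$
The left side is at most one, so it is also bounded by the fourth root of the right side.

If $\theta_j^2\le v_j$, this gives $E[w_j|Y]\le C\alpha_j^{1/4}e^{\xi_j^2/4}$, and hence $\mathbb Et_j\le C\alpha_j^{1/4}$. If $\theta_j^2>v_j$, then $v_j\mathbb Et_j\le2\theta_j^2$. For $c\le\bar c$ we have $\sum_j\Lambda_j\alpha_j^{1/4}<\infty$. The last sum in (1) is therefore at most $C(\mathfrak b_m+\varepsilon)$. ∎

## Appendix B: Proofs of Section 4

Let $\theta^*$ be supported in $\{1,\dots,m^*\}$ with $m^*\ge1$. Write $\theta^J:=(\theta_1,\dots,\theta_J,0,\dots)$.

**Proof of Proposition 4.1.** We apply the oracle inequality to truncated draws from the prior. This yields a recursion for the tail energy of the prior.

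We may assume $\delta^2\le1/200$. Fix $p\in[1/2,1)$ and put $q:=1-p$. For $J\ge m^*$ define
$$\mathcal S_J:=\{\theta:\|\theta-\theta^*\|\le\delta,\ \|\theta^J-\theta^*\|\le J^{-\sigma}\},\qquad Q_J:=\int_{\mathcal S_J}\mathfrak b_J^p\,d\Pi .$$
Both $\mathcal S_J$ and $Q_J$ decrease with $J$. For large $J$ we have $\mathcal U_J\subset\mathcal S_J$, and $\mathfrak b_J\ge J^{-2\sigma}/4$ on $\mathcal U_J$. Hence
$$\Pi(\mathcal U_J)\le4J^{2\sigma}Q_J. \tag{10}$$

From now on $J$ is large. Put
$$I:=J-\lceil J^{1-\gamma}\log^2J\rceil,\qquad\Lambda:=\Lambda_{J+1}.$$
Then $J^\gamma-I^\gamma\ge(\gamma\wedge1)\log^2J$, so $\Lambda/\Lambda_I$ grows faster than every power of $J$. We only use noise levels $\varepsilon\in[\Lambda^{-3},\Lambda^{-1}]$. For these, $K|\log\varepsilon|^\eta\le CJ^\sigma$.

*Step 1: an undetectable tail adds to the posterior risk.* We show that
$$\frac1{20}\int_{\mathcal S_J}\mathfrak b_J\,1\{100\,\mathfrak b_J\le\varepsilon\Lambda\}\,d\Pi\le CJ^\sigma\int_{\mathcal S_I}\Psi_\varepsilon(\theta^J)\,\Pi(d\theta)+\Lambda^{-10}. \tag{11}$$

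Let $\mathcal L_\theta$ be the likelihood ratio of $\theta$ against $0$, and put
$$M:=\int\mathcal L_\theta\,\Pi(d\theta),\qquad M_1:=\int_{\mathcal S_I}\mathcal L_\theta\,\Pi(d\theta),\qquad M_2:=\int_{\mathcal S_I}\mathcal L_{\theta^J}\,\Pi(d\theta).$$
Since $\|\vartheta-\theta^J\|^2\ge\mathfrak b_J(\vartheta)$, Fubini's theorem gives
$$\int_{\mathcal S_I}\mathcal R_\varepsilon(\theta^J)\,\Pi(d\theta)\ge\int\mathfrak b_J(\vartheta)\,\mathbb E_\vartheta[M_2/M]\,\Pi(d\vartheta). \tag{12}$$
Assumption A.3 applies to every $\theta^J$ on the left. On the right we use
$$10M_2/M\ge\Pi(\mathcal S_I|Y)-1\{M_1>10M_2\}.$$

Fix $\vartheta\in\mathcal S_J$ with $100\,\mathfrak b_J(\vartheta)\le\varepsilon\Lambda$. By Pinsker's inequality, the laws of $Y$ under $\vartheta$ and $\vartheta^J$ are within total variation distance $1/20$. Two bounds hold under $\vartheta^J$.

- The conditional mean of $M_1$ given $Y_1,\dots,Y_J$ is $M_2$. So $\{M_1>10M_2\}$ has probability at most $1/10$.
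- By Markov's inequality and Assumption A.3, the expected posterior mass of $\{\theta:\|\theta-\theta^*\|>\delta\}$ is at most $CJ^\sigma(J^{-2\sigma}+V_{m^*}/\Lambda)\le1/10$.

Put $\tau:=I^{-\sigma}-J^{-\sigma}\ge\sigma J^{-\sigma-1}$. Every $\theta$ with $\|\theta-\theta^*\|\le\delta$ and $\|\theta^I-\vartheta^I\|\le\tau$ belongs to $\mathcal S_I$. Consequently,
$$\mathbb E_\vartheta[M_2/M]\ge\tfrac1{20}-g(\vartheta),\qquad g(\vartheta):=\mathbb E_\vartheta\,\Pi(\theta:\|\theta^I-\vartheta^I\|>\tau\,|\,Y).$$

To bound $g$ on average, draw $\vartheta$ from $\Pi$, then $Y$ given $\vartheta$, and then $\theta$ from the posterior. The pairs $(\vartheta,Y)$ and $(\theta,Y)$ have the same law. Comparing both $\vartheta^I$ and $\theta^I$ with $X^I$ gives
$$\int g\,d\Pi\le2P\Big(\varepsilon\sum_{j\le I}\Lambda_j\xi_j^2>\frac{\tau^2}4\Big)\le4J\exp\Big(-\frac{\tau^2\Lambda}{8J\Lambda_I}\Big)\le\Lambda^{-10}.$$
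Since $\mathfrak b_J\le1$ on $\mathcal S_J$, inequality (11) follows from (12).

*Step 2: integration over the noise level.* Put $\Delta:=\mathfrak b_I-\mathfrak b_J$. Then
$$\Psi_\varepsilon(\theta^J)\le\varepsilon V_{m^*}+\sum_{m^*<j\le I}(\theta_j^2\wedge\varepsilon V_j)+(\Delta\wedge\varepsilon V_J).$$
To see this, take $m=J$ in the definition of $\Psi_\varepsilon$ if $\Delta>\varepsilon V_J$. Otherwise take the last $j\in(m^*,I]$ with $\theta_j^2>\varepsilon V_j$, or $m^*$ if there is none.

Set $z=\varepsilon\Lambda$ and integrate (11) against $z^{p-2}dz$ over $[\Lambda^{-2},1]$. This is where we use that $\Pi$ does not depend on $\varepsilon$.

On the left, a parameter with $\mathfrak b_J\ge\Lambda^{-2}$ contributes at least $c_0\mathfrak b_J^p$, from the interval $[100\mathfrak b_J,200\mathfrak b_J]$. The other parameters contribute at most $\Lambda^{-1}$ to $Q_J$. On the right we use
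$$\int_0^\infty(x\wedge zy)z^{p-2}\,dz=\frac{x^py^q}{pq},$$
together with $\int_{\mathcal S_I}|\theta_j|^{2p}d\Pi\le Q_{j-1}$ for $m^*<j\le I$. The result is
$$Q_J\le CJ^\sigma\Big\{\Lambda^{-1}+\sum_{m^*<j\le I}(V_j/\Lambda)^qQ_{j-1}+(V_J/\Lambda)^q\int_{\mathcal S_I}\Delta^p\,d\Pi\Big\}. \tag{13}$$

*Step 3: the case $\gamma>1$.* Take $p=q=1/2$. Now $I=J-1$, and the last integral in (13) is at most $Q_{J-1}$. By (2), the numbers $\widetilde Q_J:=\Lambda_{J+1}^{1/2}Q_J$ satisfy
$$\widetilde Q_J\le CJ^{\sigma+1+\gamma/2}\Big(1+\max_{m^*\le j<J}\widetilde Q_j\Big).$$
Hence $Q_J\le\exp\{-cJ^\gamma+O(J\log J)\}$. Together with (10), this proves (ii), and also (i) for $\gamma>1$.

*Step 4: the case $\gamma\le1$.* Given $0<\kappa<\gamma-\sigma$, choose $q$ so small that $\kappa+(\sigma+q)/p<\gamma$. By (2), the coefficient of the last integral in (13) is at most $C_2J^{\sigma+q}$.

For every $\omega>0$,
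$$\Delta^p\le\omega^p\mathfrak b_I^p+p^{-1}\omega^{-q}(\mathfrak b_I^p-\mathfrak b_J^p).$$
This is clear if $\Delta\le\omega\mathfrak b_I$. Otherwise it follows from $\Delta^p\le\Delta(\omega\mathfrak b_I)^{-q}$ and the concavity bound $\mathfrak b_I^p-\mathfrak b_J^p\ge p\Delta\mathfrak b_I^{-q}$. Moreover, $\int_{\mathcal S_I}(\mathfrak b_I^p-\mathfrak b_J^p)\,d\Pi\le Q_I-Q_J$.

Choose $\omega$ such that $C_2J^{\sigma+q}\omega^p=1/4$. Then (13) becomes
$$(H_J+1)Q_J\le(H_J+\tfrac14)Q_I+E_J, \tag{14}$$
where $H_J\asymp J^{(\sigma+q)/p}$ and $E_J$ denotes the first two terms on the right of (13), including the factor $CJ^\sigma$.

Suppose that $Q_j\le De^{-j^\kappa}$ for $m^*\le j<J$, where $D\ge1$. For $j\le J$,
$$J^\kappa-(j-1)^\kappa\le1+J^{\kappa-\gamma}(J^\gamma-j^\gamma),\qquad V_j/\Lambda\le CJe^{-2c(J^\gamma-j^\gamma)}.$$
Since $J^\gamma-j^\gamma\ge\gamma\log^2J$ for $j\le I$, we get $E_J\le o(1)De^{-J^\kappa}$, uniformly in $D$. Furthermore,
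$$H_J(J^\kappa-I^\kappa)\le CJ^{(\sigma+q)/p+\kappa-\gamma}\log^2J=o(1).$$
The right side of (14) is therefore at most $(H_J+\frac14+o(1))De^{-J^\kappa}$.

It follows that $Q_J\le De^{-J^\kappa}$ as soon as $J$ exceeds a threshold that does not depend on $D$. Choose $D$ so large that the bound holds up to that threshold. By induction it holds for all $J$. Since $\kappa<\gamma-\sigma$ was arbitrary, (10) proves (i). ∎

**Proof of Proposition 4.2.** We use a change of measure, as do the posterior lower bounds of Hoffmann et al. [2015], and average it over the prior.

Let $\mathcal B$ and $\mathcal U$ be Borel sets. Suppose that for every $\vartheta\in\mathcal B$ there is a $\theta$ with $\sum_j(\theta_j-\vartheta_j)^2/v_j\le x$ and $\mathbb E_\theta\Pi(\mathcal U|Y)\ge1/2$. Then (3) gives
$$\Pi(\mathcal U)=\int\mathbb E_\vartheta\Pi(\mathcal U|Y)\,\Pi(d\vartheta)\ge\tfrac14e^{-x}\Pi(\mathcal B). \tag{15}$$

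Put $K_J:=KJ^{\beta\eta}$ and $r^2:=J^{-2\sigma}/(64K_J)$. Let $\mathcal B_r$ be the closed ball of radius $r$ around $\theta^*$. For large $J$, both noise levels used below satisfy $\varepsilon\le1/K$ and $|\log\varepsilon|\le J^\beta$. Assumption A.3 then applies with the constant $K_J$.

First take $\varepsilon=r^2/(2K_JV_{m^*})$. Then $\mathcal R_\varepsilon(\theta^*)\le r^2/2$, so $\mathbb E_{\theta^*}\Pi(\mathcal B_r|Y)\ge1/2$. Apply (15) with $\theta=\theta^*$ and a fixed bounded set $\mathcal B$ of positive prior mass. This gives
$$-\log\Pi(\mathcal B_r)=O(1/\varepsilon)=O(J^{4\sigma}).$$

Next take $\varepsilon=r^2/V_{J+1}$. For $\vartheta\in\mathcal B_r$ let $\theta:=\vartheta+J^{-\sigma}e_{J+1}$, which is within $\delta$ of $\theta^*$ for large $J$. Then $\Psi_\varepsilon(\theta)\le2r^2$, and so $\mathcal R_\varepsilon(\theta)\le J^{-2\sigma}/32$.

The set $\mathcal U_J$ contains the ball of radius $J^{-\sigma}/4$ around $\theta$. Hence $\mathbb E_\theta\Pi(\mathcal U_J|Y)\ge1/2$. The claim follows from (15) with $\mathcal B=\mathcal B_r$ and
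$$x=J^{-2\sigma}/(\varepsilon\Lambda_{J+1})=64K_JV_{J+1}/\Lambda_{J+1}. \qquad ∎$$

**Proof of Theorem 4.3.** For an integer $K\ge3$, let $\mathcal C_K$ be the set of $\theta$ such that $\mathcal R_\varepsilon(\theta)\le K|\log\varepsilon|^\eta\Psi_\varepsilon(\theta)$ for both operators and all $\varepsilon\le1/K$. The function $\mathcal R_\varepsilon$ is lower semicontinuous by Fatou's lemma, and $\Psi_\varepsilon$ is upper semicontinuous. So $\mathcal C_K$ is closed, and it suffices to show that it has empty interior.

Suppose not. Finitely supported sequences are dense, so Assumption A.3 holds for both operators with a common $\theta^*$. Put
$$\bar\gamma:=\gamma'\vee(1-\gamma'),\qquad\sigma:=\gamma\eta=(\gamma-\bar\gamma)/6.$$
Apply Proposition 4.2 with $\beta=\gamma$ to the operator of exponent $\gamma'$. By (2),
$$-\log\Pi(\mathcal U_J)=O(J^{\sigma+\bar\gamma}+J^{4\sigma}).$$
Both exponents are smaller than $\gamma-\sigma$. This contradicts Proposition 4.1(i) for the other operator. ∎

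**Proof of Theorem 4.4.** Clearly (i) implies (ii).

*(ii) implies (iii).* By Baire's theorem, $\ell_2$ is not meagre. The condition on distinct exponents therefore follows from Theorem 4.3. If an exponent $\gamma$ exceeds one, it is then the only exponent in $\mathcal F$. Suppose in this case that the constants $c$ are unbounded.

Fix $\lambda'\in\mathcal F$. By (ii) and Baire's theorem, the inequality of Assumption A.3 holds for $\lambda'$ on some ball, with $\eta=0$ and a constant $K'$. By (2), this operator satisfies $V_{J+1}/\Lambda_{J+1}\le C'J^\gamma$.

Now choose $\lambda\in\mathcal F$ with $c>128K'C'$. Apply Baire's theorem inside the ball. This gives a smaller ball, with finitely supported centre, on which Assumption A.3 also holds for $\lambda$ with $\eta=0$. The constant for $\lambda'$ remains $K'$.

Take $\sigma=1/4$. Proposition 4.1(ii) for $\lambda$ and Proposition 4.2 for $\lambda'$ give
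$$cJ^\gamma/2\le64K'C'J^\gamma+O(J),$$
which is false for large $J$.

*(iii) implies (i).* If an exponent exceeds one, it is the only one, and Theorem 3.5 applies. If all exponents are at most $1/2$, use Theorem 3.4 with $\rho=1/2$. Otherwise exactly one exponent $\rho$ lies in $(1/2,1]$, and all others are at most $1-\rho$. Theorem 3.4 applies again. ∎

**Proof of Theorem 4.5.** On the sets $\mathcal I_l:=\{(l-1)^2+1,\dots,l^2\}$, $l\ge1$, use independent stopped chains with $\rho=1$ and $S_0=\varepsilon/l^2$. The posterior factorises over these sets. Assumption A.2 holds on each of them with a common $L$, because $\gamma\le1$. Fix $m\in\mathcal I_{l_0}$ in (1).

Lemma 3.2 gives
$$\sum_{j\le m}v_j\mathbb Eh_j\le C\varepsilon\sum_{l\le l_0}\Lambda_{m\wedge l^2}(l+\log\Lambda_{m\wedge l^2}).$$
If $\gamma\le1/2$, the $l$-th term is at most $C\sum_{j\in\mathcal I_{l-1}}\Lambda_j$ for $l\ge2$. If $\gamma>1/2$, then $\sum_{l\le l_0}\Lambda_{m\wedge l^2}\le C\Lambda_m$, and the factor in parentheses is at most $Cm^\gamma$. In both cases the bound is at most $C\varepsilon V_m$.

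By Lemma 3.3, the coordinates $j>m$ in $\mathcal I_{l_0}$ contribute at most $C(\mathfrak b_m+v_m)$ to (1). For $l>l_0$, put $T:=\sum_{j\in\mathcal I_l}\theta_j^2/v_j$, and let $v$ be the smallest $v_j$ on $\mathcal I_l$.

*If $T>1$,* then $v\le\sum_{j\in\mathcal I_l}\theta_j^2$. Use $\mathbb Et_j\le2$ for the first coordinate and Lemma 3.3 for the others. The contribution of $\mathcal I_l$ is then at most $C\sum_{j\in\mathcal I_l}\theta_j^2$.

*If $T\le1$,* note that the prior mean of $\prod_{j\in\mathcal I_l}\ell_j$ is at least $e^{-1}$ by Jensen's inequality. With (3), this gives $\mathbb P(\mathcal A)\le CP(\mathcal A)^{1/2}$ for every event $\mathcal A$ determined by the $l$-th chain. The variable $B:=\sum_i2^iS_i/S_0$ has prior tenth moment at most one, so $\mathbb EB^2\le C$. As in the proof of (7), the contribution of $\mathcal I_l$ is at most $CS_0=C\varepsilon/l^2$.

Summing over $l$ gives $\mathcal R_\varepsilon(\theta)\le C(\mathfrak b_m+\varepsilon V_m)$. ∎
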